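# Distance-based Generalisation of Lists in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalisation of a set of lists is distance-based when it covers all the shortest edit paths along some connected graph, or nerve, on the examples. We ask which languages can be identified in the limit by operators that obey this rule. For the insertion–deletion distance over a finite alphabet, we prove that a nonempty language is identified by some such operator, computable or not, if and only if it is piecewise testable and connected under single edits. In particular, it must be regular. One polynomial-time nerve function serves for all these languages. We then prove an art gallery theorem: over a fixed alphabet, every list of a piecewise testable language with an $n$-state deterministic automaton has a subsequence of length $O(n)$ such that all lists between the two belong to the language. For a fixed alphabet with at least two symbols, we show that the optimal worst-case size of a characteristic sample for distance-based learning from positive and negative examples is $2^{\Theta(n)}$, and that deciding identifiability from a deterministic automaton is PSPACE-complete.

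**Keywords:** Distance-based generalisation, edit distance, identification in the limit, piecewise testable languages

## 1 Introduction

A learner that works with lists can compare them by a distance or describe them by a pattern. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana [4] proposed a condition under which the two views agree. The examples are joined by a connected graph, the *nerve*, and the pattern must cover every list lying between the ends of an edge. They constructed operators of this kind for two pattern languages, both of which denote finite sets. They also suggested that richer families of regular languages could yield grammar learners that respect the distance.

This suggestion raises a question that comes before the choice of any pattern language: *to which languages can such a learner converge?* A target must clearly be connected under single edits. One might expect this to be enough, since the learner is free to choose the nerve, and any two examples are eventually joined by a chain of examples at distance one. However, new examples keep arriving, and each must be attached to the nerve at once, before its chain has been seen.

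In this paper we answer the question. The possible targets are exactly the nonempty connected languages that are *piecewise testable* in the sense of Simon [17], meaning that membership depends only on the subsequences up to some fixed length (Theorem 1). Regularity is not assumed; the metric condition forces it. We also find a single nerve function that serves for all targets (Theorem 2), bound the number of examples needed (Theorems 3 and 4), and determine the complexity of recognising the targets (Theorem 5).

Piecewise testable languages are familiar in learning theory. For a fixed subsequence length they are identifiable from positive data [6], and they are the languages that can be separated linearly with finitely many subsequence features [13]. On the metric side, Stadtländer, Horváth and Wrobel [18] learn sets that are closed under betweenness for all nearby pairs, and Amarilli and Monet [2] study the regular languages that can be enumerated by bounded edit steps. To our knowledge, the limits of nerve-based operators have not been characterised before.

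Our main technical result is modelled on the art gallery problem [3]. We seek short *guards* that see the whole language along shortest paths. Known results give guards of length $O(n^q)$ for $n$ states and $q$ symbols, by combining the bound of Klíma and Polák [12] with the small-subword theorem of Karandikar and Schnoebelen [11]. That route passes through Simon's congruence, which has $2^{\Theta(n^{q-1}\log n)}$ classes at level $n$ [10]. We reduce the length to $O(n)$ and the number of guards to $2^{O(n)}$. For fixed $q\ge2$, both bounds are optimal up to the constant in the $O(n)$.

Section 2 sets out the framework. Section 3 contains the results and their proofs, and Section 4 gives conclusions and open questions.

## 2 Framework

We first recall the notions we need from [4] and combine them with Gold's identification in the limit [8]. We then restate them in terms of visibility.

### 2.1 Distance-based operators and identification

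Let $\Sigma$ be an alphabet of $q\geq1$ symbols and let $\lambda$ be the empty list. We write $x\sqsubseteq y$ when $x$ is a subsequence of $y$, not necessarily contiguous. Two lists are *adjacent* if one results from the other by inserting a symbol. The distance $d$ is the path metric of this graph. Thus $d(x,y)=|x|+|y|-2\ell$, where $\ell$ is the length of a maximum common subsequence. A language is *connected* if it induces a connected subgraph.

The set of lists *between* $x$ and $y$ is
$$I(x,y)=\{z: d(x,z)+d(z,y)=d(x,y)\}.$$
Clearly,
$$d(x,y)\ge |y|-|x|,\quad\text{with equality if and only if }x\sqsubseteq y. \tag{1}$$
Applying (1) to $(x,z)$ and $(z,y)$ gives
$$I(x,y)=\{z:x\sqsubseteq z\sqsubseteq y\}\quad\text{whenever }x\sqsubseteq y. \tag{2}$$

A *sample* is a finite nonempty set of lists. We identify a pattern with the language it denotes, and we allow every language as a pattern.

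**Definition 1. (Distance-based generalisation operator [4])** A *nerve* of a sample $E$ is a connected graph $\nu$ with vertex set $E$. Its *skeleton* is the union of the sets $I(x,y)$ over the edges $(x,y)$ of $\nu$. A language is *distance-based (db) for $E$* if it contains $E$ and the skeleton of some nerve of $E$. A *dbg operator* $\Delta$ maps every sample $E$ to a language that is db for $E$. A *nerve function* $N$ assigns a nerve to every sample, and $\Delta$ is dbg *wrt. $N$* if $\Delta(E)$ always contains $E$ and $skeleton(N(E))$.

**Definition 2. (Identification)** A *text* for a nonempty language $L$ is an infinite sequence $e_1,e_2,\dots$ whose set of terms is $L$. Its samples are the sets $E_t=\{e_1,\dots,e_t\}$. A map $\Delta$ from samples to languages *identifies* $L$ if, on every text for $L$, we have $\Delta(E_t)=L$ for all large $t$. We call $L$ *db-identifiable* if some dbg operator identifies it.

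### 2.2 Guards and anchors

**Definition 3. (Guard set and anchor)** A list $x$ *sees* $y$ in $L$ if $I(x,y)\subseteq L$. A set $F\subseteq L$ is a *guard set* of $L$ if every list of $L$ is seen by a member of $F$. A sample $F\subseteq L$ is an *anchor* of $L$ if $L$ is db for every sample $E$ with $F\subseteq E\subseteq L$.

Note that $L$ is db for $E\subseteq L$ exactly when the pairs that see each other form a connected graph on $E$. Adjacent members of $L$ always see each other.

**Proposition 1.** *A sample $F\subseteq L$ is an anchor of $L$ if and only if it is a guard set of $L$ and $L$ is db for $F$.*

*Proof.* If $F$ is an anchor, take $E=F$, and then $E=F\cup\{x\}$ for each $x\in L\setminus F$. Conversely, a suitable nerve of $F$ extends to $E$ by joining each further list to a guard that sees it. ∎

## 3 Identification of Languages of Lists

### 3.1 Notation and known results

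We write $x\sim_k y$ when $x$ and $y$ have the same subsequences of length at most $k$. This equivalence has finitely many classes. A union of classes is called *$k$-piecewise testable*, and a language is *piecewise testable (PT)* if it is $k$-piecewise testable for some $k$. PT languages are regular and closed under Boolean operations. By (2),
$$\text{if }x\sqsubseteq y\text{ and }x\sim_k y,\text{ then }I(x,y)\text{ lies within one }\sim_k\text{-class}. \tag{3}$$

By Higman's lemma [9], every set of lists has finitely many $\sqsubseteq$-minimal elements. Hence every set closed under supersequences is PT, and so is every set closed under subsequences.

Deterministic finite automata (DFAs) are assumed complete, and $s\cdot u$ denotes the state reached from $s$ by reading $u$. A DFA is *acyclic* if $s\cdot uv=s$ implies $s\cdot u=s$. It is *confluent* if, for all states $s$, all $B\subseteq\Sigma$ and all $u,v\in B^*$, there is $w\in B^*$ with $s\cdot uw=s\cdot vw$. A regular language is PT if and only if its minimal DFA is acyclic and confluent, and this can be tested in polynomial time ([12]; see also [14, Fact 2]).

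Given a DFA, a position of a list $x$ is *moving* if the run on $x$ changes state at that position. In an acyclic DFA with $n$ states, a list has at most $n-1$ moving positions.

### 3.2 The identifiable languages

The region seen by one guard is always simple, however complicated the language may be.

**Proposition 2.** *For every $L\subseteq\Sigma^*$ and every list $f$, the set $W(f)=\{x:I(f,x)\subseteq L\}$ is PT.*

*Proof.* Put $h(x)=d(f,x)-|x|$. Since $|x|=d(\lambda,x)$, the triangle inequality gives $|h(x)|\le|f|$. So $h$ takes finitely many values.

If $x\sqsubseteq y$, then $d(f,y)\le d(f,x)+|y|-|x|$. In other words $h(y)\le h(x)$, and equality means that $x\in I(f,y)$. The sets $\{x:h(x)\le j\}$ are therefore closed under supersequences, and each level set $H_j=\{x:h(x)=j\}$ is PT.

Let $D_j$ be the set of subsequences of members of $W(f)\cap H_j$. It is PT. If $x\in D_j\cap H_j$, then $x\sqsubseteq y$ for some $y\in W(f)\cap H_j$, so $x\in I(f,y)$. The triangle inequality now gives $I(f,x)\subseteq I(f,y)\subseteq L$, that is, $x\in W(f)$. Consequently $W(f)=\bigcup_j(D_j\cap H_j)$, a finite union of PT languages. ∎

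**Corollary 1.** *A language has a finite guard set if and only if it is PT.*

*Proof.* If $F$ is a finite guard set of $L$, then $L=\bigcup_{f\in F}W(f)$ is PT. Conversely, let $L$ be a union of $\sim_k$-classes. The minimal elements of these classes form a finite set, which is a guard set by (3). ∎

**Theorem 1.** *For a nonempty language $L\subseteq\Sigma^*$, the following are equivalent:*

1. *$L$ is db-identifiable.*
2. *On every text for $L$, the language $L$ is db for all but finitely many $E_t$.*
3. *$L$ is connected and PT.*
4. *$L$ has an anchor.*

*Proof.* $1\Rightarrow2$ is immediate.

$2\Rightarrow3$. Any two lists of $L$ belong to a sample for which $L$ is db. Replacing the edges of its nerve by shortest paths joins the two lists inside $L$, so $L$ is connected.

Suppose that $L$ is not PT. By Corollary 1 it has no finite guard set, and in particular it is infinite. Fix an enumeration of $L$ and build a text as follows. At odd steps, take the first list not yet used. At even steps, take a list of $L$ that none of the preceding lists sees. For every even $t$, the list $e_t$ sees no other member of $E_t$, so $L$ is not db for $E_t$. This contradicts 2.

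$3\Rightarrow4$. Take a finite guard set, and add the vertices of finitely many paths in $L$ that join its members. The result is an anchor by Proposition 1.

$4\Rightarrow1$. Let $\Delta(E)=L$ if $L$ is db for $E$, and $\Delta(E)=\Sigma^*$ otherwise. On every text, the samples eventually contain the anchor. ∎

Condition 2 does not mention the operator. The restriction to connected PT languages therefore also applies to learners that use the order of the examples, negative examples or an oracle.

*Example 1.* The patterns $\Sigma^*a$ and $\Sigma^*ba\Sigma^*$ are both used in [4] to illustrate disagreement with the edit distance. The first is not db-identifiable when $q\ge2$, because $(ab)^k\sim_k(ab)^ka$. The second depends on the alphabet. Over $\{a,b\}$ it is the set of supersequences of $ba$, which is connected and PT, and hence db-identifiable. Over $\{a,b,c\}$ it is not db-identifiable, because $(abc)^k\sim_k(abc)^kba$.

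**(Remark 1)** The obstruction also arises with independent random examples. Let $L$ be a language that is not PT, take the text constructed above, and give $e_i$ a probability proportional to $2^{-i^2}$. The probability that some $e_j$ with $j>i$ is drawn before all of $e_1,\dots,e_i$ have appeared is at most $i4^{-i}$. By the Borel–Cantelli lemma, almost surely all but finitely many of the sets $E_i$ occur as samples. So $L$ fails to be db infinitely often.

### 3.3 A universal nerve function

In Theorem 1 the nerve is chosen with knowledge of the target, whereas the operators of [4] fix a nerve function beforehand. The usual choices turn out to lose some targets.

*Example 2.* Let $K=\{a,b\}^*ba\{a,b\}^*$, which is connected and PT. For $0\le i\le m$, put $x_i=a^i\,ba\,b^{m-i}\in K$. If $i<j$, then $a^{i+1}b^{m-j+1}$ is a common subsequence of $x_i$ and $x_j$, and counting each symbol shows that it is a maximum one. It lies between $x_i$ and $x_j$ and is not in $K$. Thus no two of the $x_i$ see each other, although $d(x_i,x_{i+1})=2$.

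Given a sample $F\subseteq K$, let $E=F\cup\{x_0,\dots,x_m\}$ with $m$ large. Each of the following nerves of $E$ joins two of the $x_i$:

- the complete graph;
- any minimum spanning tree for $d$, since the nearest neighbours of $x_0$ are among the $x_i$;
- any nerve of maximum degree at most a constant $D$, once $m\ge D|F|$.

By alternately adding the next list of $K$ and such a family, we obtain a text on which infinitely many skeletons leave $K$. Hence no dbg operator wrt. one of these nerve functions identifies $K$.

Stars fail on the connected finite language $\{\lambda,a,ab,aba\}$. There $\lambda$ does not see $ab$, and $a$ does not see $aba$, so no list can be the centre.

A spanning tree does work if we measure similarity by shared subsequences.

**Definition 4. (Subsequence nerve)** For distinct lists $x$ and $y$, let
$$w(x,y)=\begin{cases}\infty&\text{if }d(x,y)=1,\\ \max\{k:x\sim_k y\}&\text{if }d(x,y)>1\text{ and one is a subsequence of the other},\\ -1&\text{otherwise.}\end{cases}$$
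The nerve $N^*(E)$ is the spanning tree built by Kruskal's algorithm when the pairs of $E$ are examined by decreasing weight, with ties broken lexicographically.

The maximum in the second case is computable in polynomial time [7], and hence so is $N^*$.

**Theorem 2.** *For every nonempty connected PT language $L$ there is a sample $F\subseteq L$ such that $skeleton(N^*(E))\subseteq L$ for all samples $E$ with $F\subseteq E\subseteq L$.*

*Proof.* Let $L$ be a union of $\sim_k$-classes. Let $F$ consist of the minimal elements of these classes and the vertices of finitely many paths joining them in $L$. The pairs of weight $\infty$ connect $F$. Every $x\in E\setminus F$ has a subsequence $f\in F$ with $f\sim_kx$, so $w(f,x)\ge k$.

The pairs of weight at least $k$ therefore connect $E$, and Kruskal's algorithm uses no others. For each such pair, $I(x,y)\subseteq L$, either by adjacency or by (3). ∎

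We can now characterise the identifiable classes as well.

**Corollary 2.** *Let $\mathcal C$ be a class of nonempty languages. Some dbg operator identifies every member of $\mathcal C$ if and only if all members are connected and PT and some unrestricted map from samples to languages identifies them all. The operator can then be chosen dbg wrt. $N^*$.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, let $\Gamma$ be the unrestricted map, and put
$$\Delta(E)=\Gamma(E)\cup E\cup skeleton(N^*(E)).$$
By Theorem 2, the added lists eventually all belong to the target. ∎

For instance, let $\Gamma(E)$ be the union of the $\sim_k$-classes that meet $E$. Then $\Delta$ is a grammar learner of the kind envisaged in [4], and it identifies every nonempty connected $k$-piecewise testable language.

**(Remark 2)** The proofs of Theorems 1 and 2 use only (1) and the fact that $d$ is the path metric of a graph. Both theorems therefore remain true when substitutions of unit cost are allowed, with adjacency and betweenness taken in that distance.

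### 3.4 Short guards

We now bound the length of the guards in terms of the automaton. A natural candidate for a guard of $x$ is the subsequence formed by its moving positions, but this can fail.

*Example 3.* Over $\{a,b\}$, let $L$ consist of $a^+b^+$ and all supersequences of $aba$. This language is PT. In its minimal DFA, the moving positions of $abab$ spell $ab$. However, $bab$ lies between $ab$ and $abab$ and is not in $L$.

The difficulty is that a guard may embed into $x$ in many ways, and all of them must be controlled.

**Theorem 3.** *Let $L$ be a PT language over $q$ symbols whose minimal DFA has $n$ states. Every $x\in L$ has a subsequence $f$ with $|f|\le 5q3^q\,n$ and $I(f,x)\subseteq L$.*

Linear length is necessary, as the language $\{a^{n-2}\}$ shows. The proof factors $x$ into single symbols and blocks that repeat their alphabet many times. Such factorisations are classical for PT languages [1, 11, 16]. Here the number of repetitions required of a block depends on the run of the automaton, which lets us charge the length of the guard to disjoint sets of states.

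The *alphabet* of a list is the set of symbols occurring in it. A nonempty list is *$r$-rich* if it is a concatenation of $r$ lists, each having the same alphabet as the whole. It is then also $r'$-rich for $1\le r'\le r$, and it remains $r$-rich when symbols of its alphabet are inserted.

Fix the minimal DFA of $L$ and a nonempty $B\subseteq\Sigma$. A state is *$B$-stable* if every symbol of $B$ fixes it. From any state $s$, some $B$-stable state can be reached by a list in $B^*$, by acyclicity. It is unique by confluence, and we denote it by $s^B$. Thus $(s\cdot u)^B=s^B$ for $u\in B^*$. For a $B$-stable state $\sigma$, let $\beta_B(\sigma)\ge1$ be the number of states $s$ with $s^B=\sigma$. Then
$$\sum_{\sigma\ B\text{-stable}}\beta_B(\sigma)=n. \tag{4}$$

**Proposition 3.** *If $u$ has alphabet $B$ and is $\beta_B(s^B)$-rich, then $s\cdot u=s^B$.*

*Proof.* Put $\beta=\beta_B(s^B)$ and cut $u$ into $\beta$ factors with alphabet $B$. Suppose that $s\cdot u$ is not $B$-stable. Then no state of the run is $B$-stable, so the state changes within every factor. By acyclicity, the $\beta+1$ states at the boundaries of the factors are distinct. Each of them leads to the stable state $s^B$, which contradicts the definition of $\beta$. ∎

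**Definition 5. (Block)** Fix $x\in L$. Let $J$ be a nonempty interval of positions of $x$, let $B$ be the alphabet of the factor $x[J]$, and let $s$ be the state of the run just before $J$. Let $\hat J$ be the largest interval that contains $J$ and carries only symbols of $B$. Put
$$r(J)=\begin{cases}2&\text{if }\hat J\text{ has no moving position},\\ 2+\beta_B(s^B)&\text{otherwise.}\end{cases}$$
We call $J$ a *block* if $x[J]$ is $r(J)$-rich.

If $J$ is enlarged without changing its alphabet, then $\hat J$ and $s^B$ do not change. Hence a block enlarged in this way is still a block.

*Proof of Theorem 3.* Partition the positions of $x$ into consecutive intervals $J_1,\dots,J_m$, each a singleton or a block, with $m$ as small as possible. Call these intervals *pieces*, and put $x_i=x[J_i]$. Minimality and the preceding observation give two properties:

- **(a)** No union of two or more consecutive pieces is a block.
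- **(b)** A piece next to a block contains a symbol outside the alphabet of that block.

A piece is *active* if it contains a moving position, and *idle* otherwise.

*Step 1: the guard.* If $J_i$ is a singleton, let $f_i=x_i$. If $J_i$ is a block with alphabet $B$, let $\rho=2$ when it is idle and $\rho=r(J_i)$ when it is active. Cut $x_i$ into $\rho$ factors with alphabet $B$, and keep one occurrence of each symbol in each factor. This gives a list $f_i\sqsubseteq x_i$ that is a concatenation of $\rho$ permutations of $B$.

Call the first permutation the *head* of $f_i$, the last its *tail*, and the part between them its *core*. For a singleton, all three terms denote its only symbol. Let $f=f_1\cdots f_m$, so that $f\sqsubseteq x$.

*Step 2: every embedding of $f$ into $x$ sends the core of $f_i$ into $J_i$.* Fix an embedding. We show by induction on $i$ that the last symbol of the head of $f_i$ is sent into $J_i$ or to its right. This is trivial for $i=1$.

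Let $i>1$. By induction, all of $f_i$ is sent strictly to the right of the first position of $J_{i-1}$. If $J_{i-1}$ is a singleton, the claim follows. If it is a block, then by (b) the head of $f_i$ contains a symbol that does not occur in $x_{i-1}$. That symbol, and everything after it, is sent to the right of $J_{i-1}$, and the claim follows again.

By symmetry, the first symbol of the tail of $f_i$ is sent into $J_i$ or to its left. The two statements together place the core inside $J_i$.

*Step 3: $f$ sees $x$.* Let $f\sqsubseteq z\sqsubseteq x$. Compose an embedding of $f$ into $z$ with one of $z$ into $x$. By Step 2, we can write $z=z_1\cdots z_m$, where $z_i\sqsubseteq x_i$ and the core of $f_i$ is a subsequence of $z_i$. Let $s$ be the state of the run on $x$ just before $J_i$. We check that $s\cdot z_i=s\cdot x_i$.

- If $J_i$ is a singleton, then $z_i=x_i$.
- If $J_i$ is an idle block, then every symbol of $x_i$ fixes $s$.
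- If $J_i$ is an active block with alphabet $B$, then its core consists of $\beta_B(s^B)$ permutations of $B$. By Proposition 3, both $z_i$ and $x_i$ lead from $s$ to $s^B$.

Hence $z$ and $x$ lead from the initial state to the same state, and $z\in L$. By (2), $I(f,x)\subseteq L$.

*Step 4: the contribution of the active pieces.* Active singletons contribute at most $n$ symbols to $f$. An active block with alphabet $B$ ends in a $B$-stable state $\sigma$ and contributes $|B|(2+\beta_B(\sigma))\le3q\beta_B(\sigma)$ symbols. Distinct active pieces end in distinct states, by acyclicity. Summing (4) over the nonempty sets $B$, we find that active blocks contribute at most $3q(2^q-1)n$ symbols.

*Step 5: the contribution of the idle pieces.* Call a maximal sequence of consecutive idle pieces a *stretch*. The run stays in a single state throughout a stretch, and distinct stretches have distinct states.

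Fix a stretch, with state $\sigma$. Label each of its pieces with the alphabet of the part of the stretch up to and including that piece. The pieces with label $B$ form a consecutive sequence $P_B$. If $P_B$ is nonempty, then $\sigma$ is $B$-stable.

We claim that *a sequence of consecutive pieces of $P_B$ whose joint alphabet is $C\subsetneq B$ has fewer than $2^{|C|}$ pieces.* We use induction on $|C|$, the case $C=\emptyset$ being trivial. Let $J$ be the union of the pieces. Since $\sigma$ is $C$-stable, there is no moving position from the start of $J$ to the end of $\hat J$. Since the label is $B$, a symbol of $B\setminus C$ occurs in the stretch to the left of $J$. So $\hat J$ begins inside the stretch, and has no moving position to the left of $J$ either. Therefore $r(J)=2$.

Suppose that there are at least $2^{|C|}$ pieces. Divide them into two consecutive groups of at least $2^{|C|-1}$ pieces each. By induction, neither group has an alphabet smaller than $C$. Then $x[J]$ is 2-rich and $J$ is a block, contrary to (a). This proves the claim.

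By the claim, any $2^{|B|-1}$ consecutive pieces of $P_B$ have joint alphabet $B$. If $P_B$ had at least $2^{|B|-1}(2+\beta_B(\sigma))$ pieces, their union would carry a $(2+\beta_B(\sigma))$-rich list. It would then be a block, again contrary to (a). So $P_B$ has at most $3\cdot2^{|B|-1}\beta_B(\sigma)$ pieces.

Each idle piece contributes at most $2q$ symbols. Summing over the stretches by (4), and then over $B$, we find that the idle pieces contribute at most
$$\sum_{\emptyset\ne B\subseteq\Sigma}3q\,2^{|B|}\,n=3q(3^q-1)n$$
symbols. Altogether,
$$|f|\le n+3q(2^q-1)n+3q(3^q-1)n\le5q3^q\,n.\qquad∎$$

### 3.5 The number of examples

To obtain an anchor we must also connect the guards, and short lists suffice for this. The next argument deletes non-moving positions, as in [14, Lemma 2]. We write $L^{\le\ell}$ for the set of lists of $L$ of length at most $\ell$.

**Proposition 4.** *Let $L$ be accepted by an acyclic DFA with $n$ states, and let $\ell\ge2n$. Then $L$ is connected if and only if $L^{\le\ell}$ is connected.*

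*Proof.* For $x\in L$, let $\bar x$ be the subsequence formed by its moving positions. Deleting a non-moving position leaves the rest of the run unchanged. So $x$ is joined to $\bar x$ by deletions inside $L$, and $|\bar x|<n$. This proves the "if" direction.

For the converse, let $x,y\in L$, where $y$ results from $x$ by one insertion. Regard the positions of $x$ as positions of $y$. In both lists, keep only the inserted position and the positions that are moving in $x$ or in $y$. We obtain adjacent lists $x',y'\in L$ of length less than $2n$, with $\overline{x'}=\bar x$ and $\overline{y'}=\bar y$. Hence $\bar x$ and $\bar y$ are joined in $L^{\le2n}$.

Now take $u,v\in L^{\le\ell}$. Applying this along a path from $u$ to $v$ in $L$ joins $\bar u$ to $\bar v$ in $L^{\le 2n}$. Therefore $u$ and $v$ are joined in $L^{\le\ell}$. ∎

For the lower bounds, we encode a vector $e=(e_1,\dots,e_m)$ of natural numbers by the list
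$$\langle e\rangle=a^{e_1}b\,a^{e_2}b\cdots a^{e_m}b.$$
Adjacent lists with the same number of $b$'s differ by one $a$. So, for vectors of equal length, $\langle e\rangle$ and $\langle e'\rangle$ are adjacent exactly when $e$ and $e'$ differ by one in a single coordinate.

**Theorem 4.**

1. *If $L$ is nonempty, connected and PT, and its minimal DFA has $n$ states, then $L^{\le5q3^qn}$ is an anchor of $L$.*
2. *If $q\ge2$, then for every $m\ge1$ there is a finite connected language, accepted by a DFA with at most $4m+5$ states, all of whose guard sets have at least $2^{m-1}$ members.*

*Hence, for fixed $q\ge2$, the smallest anchor of a db-identifiable language with at most $n$ states has size $2^{\Theta(n)}$ in the worst case.*

*Proof.* The set in part 1 is a guard set by Theorem 3, and it is connected by Proposition 4. It is therefore an anchor by Proposition 1.

For part 2, let
$$L_m=\{\langle e\rangle:e\in\{0,1\}^m\}\ \cup\ \{\langle e\rangle a:e\in\{0,1\}^m,\ e_1+\dots+e_m\text{ even}\}.$$
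This language induces a hypercube with pendant vertices, so it is connected. Apart from a rejecting sink, a DFA needs to store only the number of $b$'s, the parity of the number of $a$'s, and whether the last symbol was $a$. This takes $4(m+1)+1$ states.

Let $x=\langle e\rangle a\in L_m$. Its only neighbour in $L_m$ is $\langle e\rangle$. Suppose that $x$ sees $y$, and align $x$ and $y$ along a maximum common subsequence. Deleting any one unmatched symbol of $x$ gives a neighbour of $x$ in $I(x,y)$. So does inserting any one unmatched symbol of $y$ into the corresponding gap of $x$. All these neighbours must equal $\langle e\rangle$. Hence $y$ has no unmatched symbol, and only the last symbol of $x$ can be unmatched. Thus $y\in\{\langle e\rangle a,\langle e\rangle\}$.

A guard set must meet each of these $2^{m-1}$ disjoint pairs. ∎

These bounds carry over to learning from positive and negative examples. An *informed dbg operator* receives a sample $E$ and a finite set $E^-$ disjoint from it, and returns a language that is db for $E$. We do not require every conjecture to avoid $E^-$, since this is impossible already for $E=\{\lambda,ab\}$ and $E^-=\{b\}$. A *characteristic sample* for $L$ is an input $(F,F^-)$, correctly labelled for $L$, such that the operator returns $L$ on every correctly labelled input that extends it.

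**Corollary 3.** *Fix an alphabet with $q\ge2$. There is an informed dbg operator, running in time polynomial in its input, for which every nonempty connected PT language with $n$ states has a characteristic sample of total length $2^{O(n)}$. No informed dbg operator has a characteristic sample for any other language. Every informed dbg operator that has characteristic samples for all these languages needs $2^{\Omega(n)}$ positive examples in the worst case.*

*Proof.* The positive part of a characteristic sample is an anchor. The last two assertions thus follow from Theorems 1 and 4.

For the first, we use the algorithm RPNI [15]. It computes in polynomial time a DFA consistent with its input, and every regular language has a characteristic sample for it of size polynomial in $n$. Our operator returns the language of this DFA if that language is db for $E$, and returns $\Sigma^*$ otherwise. Adding the anchor of Theorem 4 to the sample for RPNI gives a characteristic sample.

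It remains to test in polynomial time whether $x$ sees $y$ in the language $K$ of a given DFA. Form a graph on the triples $(i,j,s)$, where $0\le i\le|x|$, $0\le j\le|y|$ and $s$ is a state. Arcs of cost 1 increase $i$ or $j$ by one. For each symbol $c$ and each $\alpha,\gamma\in\{0,1\}$, an arc of cost $2-\alpha-\gamma$ leads to $(i+\alpha,j+\gamma,s\cdot c)$. Here $\alpha=1$ is allowed only if $x(i+1)=c$, and $\gamma=1$ only if $y(j+1)=c$.

Let $s_0$ be the initial state. The paths from $(0,0,s_0)$ to $(|x|,|y|,s)$ describe the lists $z$ with $s_0\cdot z=s$, together with alignments of $z$ with $x$ and with $y$. The cost counts the unmatched symbols in the two alignments. So the least cost over all rejecting $s$ is $\min_{z\notin K}(d(x,z)+d(z,y))$. The list $x$ sees $y$ exactly when this exceeds $d(x,y)$. ∎

Since RPNI alone has polynomial characteristic samples, the exponential growth is caused by the requirement of being distance-based.

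### 3.6 Deciding identifiability

Piecewise testability of a DFA can be tested in polynomial time, but connectivity is harder. The reduction below uses the standard description of a configuration graph by a small automaton (compare [5]), and then simulates the edges of that graph by single edits.

**Theorem 5.** *For every fixed alphabet with at least two symbols, it is PSPACE-complete to decide whether a given DFA accepts a db-identifiable language. Hardness holds even for finite languages.*

*Proof.* For membership, minimise the DFA and check that its language $L$ is nonempty and PT. By Theorem 1 and Proposition 4, it remains to test whether $L^{\le2n}$ is connected. This takes polynomial space by Savitch's theorem.

For hardness, fix a deterministic one-tape machine that decides a PSPACE-complete problem in polynomial space. For a given input, let $c_0$ be the initial configuration. We may assume that there is a single accepting configuration $c_+$. Write configurations as strings of a fixed length over an alphabet whose size is a power of two, and hence as strings of $p$ bits, with $p$ polynomial in the input length.

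Each cell of the next configuration is determined by three consecutive cells of the current one. Extend this local rule arbitrarily to obtain a map $g$ on all strings of $p$ bits, with halting configurations fixed. With $T=2^p-1$, the machine accepts if and only if $g^T(c_0)=c_+$.

Define a directed graph $G$ on the pairs $(c,t)$, where $c\in\{0,1\}^p$ and $0\le t\le T$, with arcs
$$(c,t)\to(g(c),t+1)\quad(t<T),\qquad\qquad(c,T)\to(c_0,0)\quad(c\ne c_+).$$
The vertex $(c_+,T)$ has no outgoing arc, and every other vertex has exactly one. So the vertices from which $(c_+,T)$ can be reached form a weakly connected component. If the machine accepts, this component is the whole graph. If it rejects, the component omits $(c_0,0)$. Thus $G$ is weakly connected if and only if the machine accepts.

Encode a vertex by the bits of $c$, the bits of $t$ and a parity bit. The vertex set becomes the set $V$ of vectors of even weight in $\{0,1\}^h$, where $h=2p+1$. Let $R\subseteq V\times V$ consist of the arcs of $G$ and all pairs $(u,u)$. Let $S$ consist of the following triples, with $u,v\in\{0,1\}^h$:
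$$(0,u,v)\text{ with }u\in V,\qquad(1,u,v)\text{ with }(u,v)\in R,\qquad(2,u,v)\text{ with }v\in V.$$
Put
$$L=\{\langle\mu,u_1,v_1,\dots,u_h,v_h\rangle:(\mu,u,v)\in S\}.$$
A DFA for $L$ stores the index of the current coordinate and a bounded amount of further information. This consists of the current exponent, the value $\mu$, two parities, a window for the local rule, a carry, and flags for the equality tests. The DFA can be built in polynomial time.

We show that $L$ is connected if and only if $G$ is weakly connected. Adjacency in $L$ changes $\mu$ by one, or changes one bit of $u$ or $v$. Define the *owner* of a triple to be $u$ if $\mu\le1$, and $v$ if $\mu=2$. No two members of $V$ differ in a single bit, so adjacent triples have owners that are equal or joined by an arc. Every $u\in V$ owns $(0,u,u)$. Hence, if $L$ is connected, $G$ is weakly connected.

Conversely, $v$ can be changed freely when $\mu=0$, and $u$ can be changed freely when $\mu=2$. So $(0,u,v)$ and $(1,u,v)$, when they belong to $S$, are joined to $(0,u,u)$. Likewise $(2,u,v)$ is joined to $(0,v,v)$ through $(2,v,v)$ and $(1,v,v)$. Finally, an arc $(u,v)$ gives the path $(0,u,v),(1,u,v),(2,u,v)$, and so joins $(0,u,u)$ to $(0,v,v)$. Hence, if $G$ is weakly connected, $L$ is connected.

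The language $L$ is nonempty and finite, and therefore PT. By Theorem 1, it is db-identifiable if and only if the machine accepts. ∎

## 4 Conclusions and Future Work

We have determined how far distance-based generalisation of lists can be extended towards grammatical inference. Whatever pattern language is used, the languages that can be identified in the limit are connected and piecewise testable, and each nonempty language of this kind can be identified. The subsequence nerve serves for all of them, whereas complete graphs, stars, nerves of bounded degree and minimum spanning trees do not. Over a fixed alphabet with at least two symbols, guards of linear length suffice, exponentially many may be necessary, and recognising the identifiable languages from a DFA is PSPACE-complete.

Two quantitative questions remain open. The constant in Theorem 3 is exponential in the size of the alphabet, and we do not know whether it can be made polynomial. Also, the anchors of Theorem 4 allow the nerve to depend on the conjectured language, while the samples of Theorem 2 come from Simon's congruence and may be larger. It would be interesting to know whether a nerve function fixed in advance can achieve the bound $2^{O(n)}$.

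## References

1. J. Almeida. Implicit operations on finite J-trivial semigroups and a conjecture of I. Simon. *Journal of Pure and Applied Algebra*, 69:205–218, 1991.
2. A. Amarilli and M. Monet. Enumerating regular languages with bounded delay. In *Proc. of STACS*, 2023. arXiv:2209.14878.
3. V. Chvátal. A combinatorial theorem in plane geometry. *Journal of Combinatorial Theory, Series B*, 18:39–41, 1975.
4. V. Estruch, C. Ferri, J. Hernández-Orallo, and M. J. Ramírez-Quintana. Generalisation operators for lists embedded in a metric space. In *Approaches and Applications of Inductive Programming (AAIP 2009)*. Springer, 2010.
5. J. Feigenbaum, S. Kannan, M. Y. Vardi, and M. Viswanathan. Complexity of problems on graphs represented as OBDDs. In *Proc. of STACS*, 1998.
6. P. García and J. Ruiz. Learning k-testable and k-piecewise testable languages from positive data. *Grammars*, 7:125–140, 2004.
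7. P. Gawrychowski, M. Kosche, T. Koß, F. Manea, and S. Siemer. Efficiently testing Simon's congruence. In *Proc. of STACS*, 2021.
8. E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
9. G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society (3)*, 2:326–336, 1952.
10. P. Karandikar, M. Kufleitner, and Ph. Schnoebelen. On the index of Simon's congruence for piecewise testability. *Information Processing Letters*, 115:515–519, 2015.
11. P. Karandikar and Ph. Schnoebelen. The height of piecewise-testable languages and the complexity of the logic of subwords. *Logical Methods in Computer Science*, 15(2), 2019.
12. O. Klíma and L. Polák. Alternative automata characterization of piecewise testable languages. In *Proc. of DLT*, 2013.
13. L. Kontorovich, C. Cortes, and M. Mohri. Kernel methods for learning languages. *Theoretical Computer Science*, 405:223–236, 2008.
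14. T. Masopust and M. Thomazo. On k-piecewise testability (preliminary report). arXiv:1412.1641, 2014.
15. J. Oncina and P. García. Inferring regular languages in polynomial updated time. In *Pattern Recognition and Image Analysis*, pages 49–61. World Scientific, 1992.
16. L. van Rooijen and M. Zeitoun. The separation problem for regular languages by piecewise testable languages. arXiv:1303.2143, 2013.
17. I. Simon. Piecewise testable events. In *Automata Theory and Formal Languages*, volume 33 of *LNCS*, pages 214–222, 1975.
18. E. Stadtländer, T. Horváth, and S. Wrobel. Learning weakly convex sets in metric spaces. arXiv:2105.06251, 2021.
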